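\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\C{\mathcal C}
\def\ve{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\bf Sharp Smoothness Thresholds For Probability-One Homotopy Algorithms For Nonlinear Systems And Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of probability-one homotopy algorithms assumes a $C^2$ map, because Sard's theorem does. We determine how much smoothness is really needed. For FPH (Fixed Point Homotopy), the zero curve is regular for almost every starting point if the Jacobian is H\"older continuous with exponent $1/2$, and it is still free of branch points with exponent $1/3$. For NFPH (Newton-Fixed Point Homotopy) with a random matrix, any exponents above $1/3$ and $1/8$, respectively, suffice. All four exponents are sharp: below them, the conclusion can fail from every starting point other than the solution. Below the last two, a single map defeats all smooth homotopies at once, so NFPH with a random matrix is optimal. The thresholds $1/3$ and $1/8$ also hold for complementarity problems with generalized monotonicity.
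\end{abstract}

\section{Introduction}
Given $f:\R^n\to\R^n$, the NCP (Nonlinear Complementarity Problem) asks for a point $x$ with
\begin{equation}\label{ncp}
x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.
\end{equation}
A homotopy algorithm rewrites such a problem as a system $F(x)=0$, deforms an easy system into it, and follows a curve of zeros. Kellogg, Li and Yorke \cite{KLY}, Smale \cite{Sm}, and Chow, Mallet-Paret and Yorke \cite{CMY} used Sard's theorem to show that this curve is regular for almost every starting point if $F$ is $C^2$. Watson \cite{W} developed the theory for optimization. Billups \cite{B} and Billups and Watson \cite{BW} treated nonsmooth reformulations of complementarity problems by making the homotopy $C^2$ before its end point. Jong and Kim \cite{JK} combined NH (Newton Homotopy) and FPH into NFPH, which contains a free matrix $A$, and applied it to NCP with generalized monotonicity. They expected NFPH to be better than both NH and FPH, and saw in experiments that the choice of $A$ matters. Their theorems again assume $C^2$ data and do not separate the three methods.

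The hypothesis $C^2$ looks hard to weaken. By Whitney's example \cite{Wh} and its refinements, Sard's theorem for maps $\R^{n+1}\to\R^n$ is false in the class $C^{1,\alpha}$ of maps with locally $\alpha$-H\"older derivative, for every $\alpha<1$. Bates \cite{Ba} proved it for $\alpha=1$; see Moreira \cite{Mor} and Ferone, Korobkov and Roviello \cite{FKR} for the general H\"older theory. Alberti, Bianchini and Crippa \cite{ABC} showed that almost every level set of a $C^{1,1/2}$ map is free of branch points, and that less smooth maps can violate this.

In this paper we show that homotopies need much less smoothness than general maps, and we find the exact amount. The critical values of $\alpha$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
homotopy & no singular point & no branch point\\
 & ($n\ge2$) & ($n\ge3$)\\
\hline
NH & $1$ & $1/2$\\
FPH, or NFPH with fixed $A$ & $1/2$ & $1/3$\\
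NFPH with random $A$ & $1/3$ & $1/8$\\
\hline
\end{tabular}
\end{center}
The first row is what \cite{Ba} and \cite{ABC} give for any map. To our knowledge the other two rows are new. Above these exponents, and also at them in the second row, convergence holds with probability one (Theorem \ref{pos}). Below them it can fail from every starting point other than the solution (Theorem \ref{neg}). The counterexamples for the last row defeat all smooth homotopies simultaneously, so further random parameters cannot improve that row. For the entry $1/8$ we allow $A$ to be nonsymmetric. In this sense the expectation of \cite{JK} is correct, provided that the matrix is chosen at random.

Section 2 proves the positive results for systems, Section 3 extends them to NCP, and Section 4 constructs the counterexamples.

\section{Homotopy method for nonlinear system}
\subsection{Homotopy maps and zero curves}
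Throughout, $s=1-\lambda$, $|\cdot|$ is the Euclidean norm, and \emph{null} means of Lebesgue measure zero. A matrix $A$, not necessarily symmetric, is positive definite if $x^TAx>0$ for $x\ne0$. FPH is the map
\[
\rho(\lambda,x)=\lambda F(x)+(1-\lambda)(x-a).
\]
NFPH \cite{JK} can be written as
\begin{equation}\label{nfph}
\rho(\lambda,x)=F(x)+s(Ax-c),\qquad c=F(a)+Aa,
\end{equation}
and NH is the case $A=0$. The \emph{zero set} of $\rho$ is taken in $[0,1)\times\R^n$. For a $C^1$ map into $\R^n$, the \emph{corank} of a point is $n$ minus the rank of the full Jacobian there.

\begin{defn}
Let $\gamma$ be the connected component of the zero set that contains $(0,a)$. We call $\gamma$ an \emph{unbranched zero curve} if it is bounded, has locally finite length, is homeomorphic to $[0,\infty)$ with end point $(0,a)$, and $\lambda\to1$ along it. We call it a \emph{regular zero curve} if, in addition, all its points have corank $0$.
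\end{defn}
In both cases $\gamma$ has limit points $(1,\bar x)$, and each of them satisfies $F(\bar x)=0$.

We use the following standard form of the continuation principle. The index of an isolated zero is its local Brouwer degree.

\begin{thm}[Leray and Schauder \cite{LS}]\label{ls}
Let $D\subset\R^k$ be a closed ball. Let $w:[p,p']\times D\to\R^k$ be continuous, with no zero on $[p,p']\times\partial D$ and finitely many zeros on one end face. Let $X$ be a component of $w^{-1}(0)$. If the indices of the points of $X$ on that face have a nonzero sum, then $X$ meets the other face. If both faces contain finitely many zeros, then the two index sums of $X$ are equal.
\end{thm}

A \emph{triod} is a homeomorphic image of the letter Y. The argument of the next lemma is taken from \cite{ABC}.

\begin{lem}\label{triod}
Let $\Psi$ be a $C^1$ map from an open subset of $\R^{n+1}$ to $\R^n$. For almost every $c$, the set $\Psi^{-1}(c)$ has locally finite length and contains no triod whose center has corank at most $1$.
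\end{lem}
\begin{proof}
The first claim follows from the coarea formula. Near a point of corank at most $1$ there are $C^1$ coordinates $(z,y)\in\R^{n-1}\times\R^2$ in which $\Psi=(z,h(z,y))$, up to the order of the components. Countably many such charts cover all these points. A family of disjoint triods in the plane is countable \cite{Moo}. Hence, for each $z$, only countably many level sets of $h(z,\cdot)$ contain a triod.

The set of values $c$ whose level set contains a triod in a given chart is analytic, and therefore measurable. Indeed, the embeddings of Y into the chart on which $\Psi$ is constant form a Borel subset of the space of continuous maps on Y. By Fubini's theorem this set of values is null.
\end{proof}

\begin{lem}\label{curve}
Let $\rho$ be $C^1$ with a bounded zero set. Suppose that $a$ is the only zero of $\rho(0,\cdot)$ and that $D_x\rho(0,a)$ is nonsingular. If the zero set has locally finite length and contains no triod, then $\gamma$ is an unbranched zero curve.
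\end{lem}
\begin{proof}
By Theorem \ref{ls}, $\lambda$ takes every value in $[0,1)$ on $\gamma$, so $\gamma$ is not compact. Let $B$ be a small closed ball centered at $z\in\gamma$. Every component of the compact set $\gamma\cap B$ meets $\partial B$. As the length is finite, only finitely many components meet the concentric ball of half the radius. Thus the component containing $z$ is a neighborhood of $z$ in $\gamma$.

A continuum of finite length is locally connected \cite{Fa}, and a nondegenerate locally connected continuum without triods is an arc or a simple closed curve \cite{Na}. So $\gamma$ is a connected noncompact one-dimensional manifold with boundary. By the implicit function theorem $(0,a)$ is a boundary point, and hence $\gamma$ is a half-line. Finally $\lambda\to1$, because $\gamma\cap\{\lambda\le\lambda_0\}$ is compact for each $\lambda_0<1$.
\end{proof}

It remains to exclude zeros of corank at least $2$ for an unbranched curve, and of corank at least $1$ for a regular one.

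\subsection{Singular zeros and global convergence}
FPH improves on Sard's theorem because, at a singular zero, the homotopy parameter is determined by an eigenvalue of $F'(x)$. To reach the critical exponent itself we work at density points, as in \cite{Ba,Mor}.

\begin{lem}\label{fph}
Let $k\ge1$, $F\in C^{1,1/(k+1)}$ and $\Psi(t,x)=x+tF(x)$. Then $\Psi$ maps the set of its points of corank at least $k$ to a null set.
\end{lem}
\begin{proof}
Put $\alpha=1/(k+1)$. The hypothesis becomes weaker as $k$ grows, so it suffices to treat points of corank exactly $k$. We have $D\Psi=[F(x),\,I+tF'(x)]$, so $t\ne0$ at such points.

\emph{Step 1: reduction to a H\"older graph.} If $F(x)=0$ at a critical point, then $\Psi(t,x)=x$ and $F'(x)\ne0$. The set
\begin{equation}\label{exc}
\{x: F(x)=0,\ F'(x)\ne0\}
\end{equation}
lies in a finite union of $C^1$ hypersurfaces and is null. So we may assume $F(x)\ne0$.

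At a critical point, $t$ is a root of the nonzero polynomial $\det(I+tF'(x))$. It is therefore a simple root of this polynomial or of one of its $t$-derivatives. A simple root is locally a smooth function of $F'(x)$, hence an $\alpha$-H\"older function of $x$. By a countable decomposition we may thus assume the following: $K$ is compact, $F\ne0$ on $K$, $t(x)$ is $\alpha$-H\"older on $K$, and $(t(x),x)$ has corank $k$ for all $x\in K$. We must show that $a(K)$ is null, where $a(x)=\Psi(t(x),x)$.

\emph{Step 2: the image of a small ball.} Fix $x_0\in K$ and put $t_0=t(x_0)$, $F_0=F(x_0)$, $J=I+t_0F'(x_0)$. Let the $k$ columns of $W$ be an orthonormal basis of the left kernel of $[F_0,J]$. Let the $n-k-1$ columns of $U$ complete $W$ and $F_0/|F_0|$ to an orthonormal basis. Then $t_0W^TF'(x_0)=-W^T$, and
\[
V=\ker U^TJ=\{\xi:J\xi\in\R F_0\}
\]
has dimension $k+1$. Define
\[
g_r(u)=r^{-1-\alpha}W^T\bigl(\Psi(t_0,x_0+ru)-\Psi(t_0,x_0)\bigr).
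\]
Since $W^TJ=0$, these maps are bounded in $C^{1,\alpha}$ on bounded sets as $r\to0$.

For $x=x_0+ru\in K$ with $u$ bounded, write $t(x)=t_0(1+r^\alpha\tau)$. Then $\tau$ is bounded, and
\[
a(x)-a(x_0)=\Psi(t_0,x)-\Psi(t_0,x_0)+t_0r^\alpha\tau F(x).
\]
Taylor's formula gives, uniformly in $x_0\in K$,
\begin{equation}\label{box}
\begin{split}
F_0^T(a(x)-a(x_0))&=t_0|F_0|^2\,r^\alpha\,(\tau+o(1)),\\
U^T(a(x)-a(x_0))&=r\,(U^TJu+o(1)),\\
W^T(a(x)-a(x_0))&=r^{1+\alpha}\,(g_r(u)-\tau W^Tu+o(1)).
\end{split}
\end{equation}
Since $\alpha+(n-k-1)+k(1+\alpha)=n$, we get $\vol a(K\cap B(x_0,r))\le Cr^n$. Therefore $a$ maps null subsets of $K$ to null sets. By Lebesgue's density theorem and Vitali's covering lemma, it now suffices to prove
\begin{equation}\label{small}
\vol a(K\cap B(x_0,r))=o(r^n)
\end{equation}
at every density point $x_0$ of $K$.

\emph{Step 3: the limit at a density point.} The left kernel of $D\Psi(t(x),x)$ has dimension $k$, so it has a basis $W+O(r^\alpha)$. Let $\xi\in V$, say $J\xi=\omega F_0$. The vector $v=(I+t(x)F'(x))\xi-\omega F(x)$ is $O(r^\alpha)$ and is orthogonal to that kernel. Hence $W^Tv=O(r^{2\alpha})$. Direct expansion gives $W^Tv=r^\alpha(Dg_r(u)\xi-\tau W^T\xi+o(1))$. Thus
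\begin{equation}\label{crit}
(Dg_r(u)-\tau W^T)|_V=o(1).
\end{equation}

Every sequence $r\to0$ has a subsequence along which $g_r$ converges, locally in $C^1$, to some $g$. Since $\dim V=k+1$, there is a nonzero $\xi_0\in V$ with $W^T\xi_0=0$. As $x_0$ is a density point, every $u\in\R^n$ is a limit of points of $(K-x_0)/r$. So \eqref{crit} gives $Dg(u)\xi_0=0$ for all $u$. Consider the compact set
\[
E=\{(\tau,\,U^TJu,\,g(u)-\tau W^Tu):\ |\tau|\le C,\ |u|\le1,\ (Dg(u)-\tau W^T)|_V=0\}.
\]
Fixing the first two entries fixes $\tau$ and a coset of $V$. On this coset $g(u)-\tau W^Tu$ is constant in the direction $\xi_0$, so it is a $C^1$ map from $k$ variables to $\R^k$. The third entry is a critical value of this map. By Sard's theorem in equal dimensions and Fubini's theorem, $E$ is null.

By \eqref{box} and \eqref{crit}, the rescaled images of $K\cap B(x_0,r)$ eventually lie in any given neighborhood of $E$. This proves \eqref{small}.
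\end{proof}

A random matrix gives a further gain. The proof is a covering count of the kind used for Bulinskaya's lemma on random fields \cite{AW}.

\begin{lem}\label{rand}
Let $G(s,x)$ be a $C^{1,\alpha}$ map from an open subset of $\R\times\R^n$ to $\R^n$, and let $k(k+2)\alpha>1$. For almost every $(c,A)\in\R^n\times\R^{n\times n}$, the map
\[
H(s,x)=G(s,x)+Ax-c
\]
has no zero of corank at least $k$ at which $\partial_sG\ne0$. The same holds for almost every $(c,A)$ with $A$ symmetric if $k(k+5)\alpha>2$.
\end{lem}
\begin{proof}
We may restrict $(c,A)$ to a bounded set and $y=(s,x)$ to a compact cube on which $\partial_sG\ne0$. We may also assume $k\le n-1$. Take an $r$-net of the cube with $O(r^{-n-1})$ points. For each net point $y_0$, take an $r^\alpha$-net of the Grassmannian of $k$-planes in $\partial_sG(y_0)^\perp$, with $O(r^{-\alpha k(n-1-k)})$ elements.

Suppose that $H(y)=0$ and $W^TDH(y)=0$, where $W$ has $k$ orthonormal columns. Choose $y_0$ within $r$ of $y$. Then $W^T\partial_sG(y_0)=O(r^\alpha)$, so one of the chosen planes has an orthonormal basis $W_0=W+O(r^\alpha)$. Since $H(y_0)=O(r)$ and $W^TH(y_0)=O(r^{1+\alpha})$, we obtain
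\[
W_0^T(D_xG(y_0)+A)=O(r^\alpha),\qquad H(y_0)=O(r),\qquad W_0^TH(y_0)=O(r^{1+\alpha}).
\]
For a given net point and plane, the first condition confines $A$ to a set of measure $O(r^{\alpha kn})$. For each $A$, the other two confine $c$ to a set of measure $O(r^{n+k\alpha})$. The bad parameters therefore have measure at most
\[
C\,r^{-n-1}\,r^{-\alpha k(n-1-k)}\,r^{\alpha kn}\,r^{n+k\alpha}=C\,r^{k(k+2)\alpha-1},
\]
which tends to $0$. For symmetric $A$, the matrix $W_0^TA$ has $kn-k(k-1)/2$ independent entries, and the exponent becomes $k(k+5)\alpha/2-1$.
\end{proof}

We keep the boundary and nonsingularity conditions of \cite{JK}.

\medskip\noindent\textbf{Assumption 1.} $F$ is $C^1$, and there is a point $\tilde x$ such that $(x-\tilde x)^TF(x)\ge0$ whenever $|x|$ is large.
\medskip

We call $A$ \emph{admissible} if it is positive definite and $F'(x)+A$ is nonsingular for all $x$. For example, if the symmetric part of $F'$ is bounded below, then every $A$ with a large enough symmetric part is admissible.

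\begin{thm}\label{pos}
Let $F\in C^{1,\alpha}$ satisfy Assumption 1.
\begin{itemize}
\item[(i)] Consider FPH, or NFPH with any fixed admissible $A$. For almost every $a$, there is a regular zero curve if $\alpha\ge1/2$, and an unbranched zero curve if $\alpha\ge1/3$.
\item[(ii)] Consider NFPH. For almost every admissible $A$ and almost every $a$, there is a regular zero curve if $\alpha>1/3$, and an unbranched zero curve if $\alpha>1/8$. Among symmetric matrices the same holds with $1/7$ in place of $1/8$.
\end{itemize}
\end{thm}
\begin{proof}
For large $|x|$ we have $(x-\tilde x)^T\rho(\lambda,x)>0$ for all $\lambda\in[0,1)$, so the zero set is bounded. The map $x\mapsto F(x)+Ax$ is a proper local diffeomorphism, hence a diffeomorphism of $\R^n$ by Hadamard's theorem. Thus the starting zero is unique and nondegenerate. Moreover, in \eqref{nfph} a null set of values $c$ corresponds to a null set of points $a$. By Lemmas \ref{triod} and \ref{curve}, we only have to exclude zeros of corank at least $k$, with $k=1$ for regular curves and $k=2$ for unbranched curves.

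(i) FPH equals $s(x+tF(x)-a)$ with $t=\lambda/s$. NFPH equals $sA(x+tA^{-1}F(x)-A^{-1}c)$ with $t=1/s$. Lemma \ref{fph} applies to both.

(ii) Apply Lemma \ref{rand} to $G=F(x)/s$. It leaves only the zeros with $F(x)=0$, where $c=Ax$. If such a zero has positive corank, then $F'(x)\ne0$. So $x$ lies in the null set \eqref{exc}, and $c$ lies in a null set.
\end{proof}

\begin{rem}
At a zero with $F(x)\ne0$ the corank is at most $n-1$. Hence $C^1$ is enough for a regular curve if $n=1$, and for an unbranched curve if $n=2$.
\end{rem}

\section{Homotopy algorithm for NCP}
\begin{defn}[\cite{JK}]
The map $f$ is \emph{generalized monotone} if there is $\delta>0$ such that $(x-x')^T(f(x)-f(x'))\ge0$ whenever $|x-x'|\ge\delta$.
\end{defn}

Let $\Phi_\mu(x,y)$ be the Chen-Harker-Kanzow-Smale map, with components $x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}$. For $\mu>0$ it vanishes exactly when $x>0$ and $y=\mu^2x^{-1}$, where the inverse is taken componentwise \cite{HY}. Fix $\beta>0$ and a vector $a>0$. We use the following variant of the homotopy of \cite{JK}, in which only the first block is regularized:
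\begin{equation}\label{hncp}
\rho(\lambda,x,y)=\begin{pmatrix}f(x)-y+s(Ax-c)\\ \Phi_{\beta s}(x,y)\end{pmatrix},
\qquad c=f(a)-\beta^2a^{-1}+Aa.
\end{equation}
It starts at $(x,y)=(a,\beta^2a^{-1})$, and its zeros at $\lambda=1$ are the pairs $(x,f(x))$ with $x$ solving \eqref{ncp}. In this section $A$ is \emph{admissible} if $A$ and $f'(x)+A$ are positive definite for all $x>0$.

\begin{thm}\label{ncpthm}
Let $f\in C^{1,\alpha}$ be generalized monotone, with $f(\tilde x)>0$ for some $\tilde x\ge0$. For almost every $a>0$, the homotopy \eqref{hncp} has a zero curve reaching a solution of \eqref{ncp}, as follows.
\begin{itemize}
\item[(i)] For every admissible $A$, there is a regular zero curve if $\alpha>1/2$, and an unbranched one if $\alpha>1/3$.
\item[(ii)] For almost every admissible $A$, there is a regular zero curve if $\alpha>1/3$, and an unbranched one if $\alpha>1/8$.
\end{itemize}
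\end{thm}
\begin{proof}
At a zero with $|x-\tilde x|\ge\delta$ we have $x,y>0$ and
\[
n\beta^2\ge(x-\tilde x)^Ty\ge(x-\tilde x)^Tf(\tilde x)+s(x-\tilde x)^T(Ax-c).
\]
As $|x|\to\infty$ in the positive orthant, the first term on the right tends to infinity and the second is eventually nonnegative. So $x$ is bounded on the zero set, and hence so is $y$.

Since $D_y\Phi_{\beta s}$ is nonsingular, we can eliminate $y$ without changing coranks. The system becomes
\begin{equation}\label{red}
G(s,x)+Ax-c=0,\qquad G(s,x)=f(x)/s-\beta^2s\,x^{-1},\qquad x>0.
\end{equation}
At $s=1$ its Jacobian in $x$ is positive definite on a convex set. Thus the starting zero is unique and nondegenerate, and $a\mapsto c$ is a diffeomorphism onto its image. By Lemmas \ref{triod} and \ref{curve}, it remains to exclude zeros of corank at least $k$ for almost every $c$, where $k=1$ or $2$.

(i) At such a zero, $s$ is a root of the nonzero polynomial
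\[
\det\bigl(f'(x)+sA+\beta^2s^2\operatorname{diag}(x)^{-2}\bigr).
\]
As in Lemma \ref{fph}, these points lie on countably many compact $\alpha$-H\"older graphs. Each graph is covered by $O(r^{-n-1+\alpha})$ cubes of side $r$. If a cube contains a point of corank at least $k$, its image under $G+Ax$ has measure $O(r^{n+k\alpha})$. The total is $O(r^{(k+1)\alpha-1})$, which tends to $0$.

(ii) Lemma \ref{rand} leaves only the points with $\partial_sG=0$. They lie on the $C^1$ hypersurface $\beta^2s^2+x_1f_1(x)=0$, $s>0$. A point of positive corank is critical for the restriction of $G+Ax$ to this $n$-dimensional manifold. Sard's theorem in equal dimensions completes the proof.
\end{proof}

\section{Counterexamples}
\subsection{A map tangent to a whole family}
The next construction descends from Whitney's \cite{Wh}. The closest earlier result known to us is due to Buczolich \cite{Bu}, who found a $C^1$ function of two variables whose set of tangent planes has an interior point. We need tangency to infinite-dimensional families, with the best possible exponent.

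Let $Q=[-1,1]^m$, let $M$ be a large integer, and put $q=1/(4M)$. For a cube $S$, let $\frac12S$ be the concentric cube of half the size. Cut $\frac12S$ into $M^m$ equal cells $T$, and call the cubes $\frac12T$ the \emph{children} of $S$. Starting from $Q$, generation $i$ consists of disjoint cubes of half-side $q^i$. Let $\C$ be the resulting Cantor set.

\begin{defn}
A family $\F$ of maps into $\R^k$ has \emph{$j$ free slopes} if there are $j$ fixed entries of the Jacobian, together denoted by $D_*$, such that at every point
\[
|D\phi-D\tilde\phi|\le2\bigl(|\phi-\tilde\phi|+|D_*\phi-D_*\tilde\phi|\bigr)\qquad\text{for all }\phi,\tilde\phi\in\F.
\]
\end{defn}
Every family of maps from $Q$ to $\R^k$ has $km$ free slopes.

\begin{lem}\label{tang}
Let $0<\alpha<1$ and $k+(k+j)\alpha<m$. There are $M$ and $C_0$ with the following property. Let $\ve>0$, and let $\F$ be a family of maps $Q\to\R^k$ with $j$ free slopes and $C^2$ norms at most $\ve$. Then there is a map $\psi$, supported in $\frac12Q$ and with $\|\psi\|_{C^{1,\alpha}}\le C_0\ve$, such that for each $\phi\in\F$ some $y^*\in\C$ satisfies
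\[
\psi(y^*)=\phi(y^*),\qquad D\psi(y^*)=D\phi(y^*).
\]
\end{lem}
\begin{proof}
After multiplying $\F$ by a constant we may assume $\ve=q^3$. We attach an affine map $\ell_S$ to each cube $S$. A cube $S$ of half-side $r$ \emph{catches} $\phi$ if
\[
|\phi-\ell_S|\le r^{1+\alpha},\qquad|D\phi-D\ell_S|\le r^\alpha
\]
at its center. With $\ell_Q=0$, the cube $Q$ catches all of $\F$. We now define the maps of the children of $S$ so that every $\phi$ caught by $S$ is caught by a child. Put $r'=qr$. In the next two paragraphs the constants do not depend on $M$.

On $S$, a caught map differs from its first-order Taylor polynomial at the center by $O(q\,r'^{1+\alpha})$ in value and by $O(q\,r'^\alpha)$ in derivative. Taking a net of these polynomials, we find a set $\mathcal N$ of at most $M^C$ caught maps with the following property. Every caught map is, throughout $S$, within $r'^{1+\alpha}/2$ in value and $r'^\alpha/2$ in derivative of some member of $\mathcal N$.

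At the center of a given child, sort the members of $\mathcal N$ by their values to accuracy $r'^{1+\alpha}/8$, and by their free slopes to accuracy $r'^\alpha/8$. This gives at most $L=O(M^{k(1+\alpha)+j\alpha})$ classes. Within a class the full derivatives differ by at most $r'^\alpha/2$. Visit the children one at a time. At a child $S'$, choose the class containing the most members of $\mathcal N$ not yet served, and declare them served. Let $\ell_{S'}$ be the first-order Taylor polynomial of one of them at the center of $S'$. If no member is left, put $\ell_{S'}=\ell_S$. Each step serves at least a fraction $1/L$ of the remaining members. In the end at most $M^C\exp(-M^m/L)$ remain, which is less than $1$ for large $M$. So every map caught by $S$ is caught by a child.

Fix such an $M$. On $S$ we have $\ell_{S'}-\ell_S=O(r^{1+\alpha})$ and $D\ell_{S'}-D\ell_S=O(r^\alpha)$. Let $\chi_{S'}$ be a rescaled copy of a fixed smooth cutoff, equal to $1$ on $S'$ and supported inside its cell. Let $\psi_i$ be the sum of $\chi_{S'}(\ell_{S'}-\ell_S)$ over the cubes $S'$ of generation $i\ge1$, where $S$ is the parent of $S'$. Then
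\[
\sup|D^l\psi_i|\le Cq^{i(1+\alpha-l)},\qquad l=0,1,2.
\]
Hence $\psi=\sum_i\psi_i$ is bounded in $C^{1,\alpha}$: to estimate $D\psi(y)-D\psi(y')$, use $l=2$ for $q^i\ge|y-y'|$ and $l=1$ for the other terms.

On a cube $S$ of generation $i$ we have $\psi_1+\dots+\psi_i=\ell_S$. Each $\phi\in\F$ is caught by a nested sequence of cubes, and their common point is the required $y^*$.
\end{proof}

This already determines the threshold for generic transversality when the solution set has any dimension $d$. Sard's theorem would ask for $C^{d+1}$.

\begin{cor}
Let $d\ge1$, and consider $C^{1,\alpha}$ maps $G:\R^{n+d}\to\R^n$. If $\alpha>d/(d+2)$, then $0$ is a regular value of $G-\phi$ for almost every affine map $\phi$. If $0<\alpha<d/(d+2)$, then there is a $G$ such that $0$ is a critical value of $G-\phi$ for every $\phi$ of sufficiently small $C^2$ norm.
\end{cor}
\begin{proof}
Repeat the count of Lemma \ref{rand} with $k=1$ and a net of the whole unit sphere. The bound is $Cr^{-n-d}r^{-\alpha(n-1)}r^{\alpha(n+d)}r^{n+\alpha}=Cr^{(d+2)\alpha-d}$.

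For the second claim, apply Lemma \ref{tang} with $k=1$ and $m=j=d+1$ to the unit ball of $C^2(Q)$. Put $G(y,z)=(\psi(y),z)$ with $z\in\R^{n-1}$. Solving the last $n-1$ equations of $G=\phi$ for $z$ reduces the first one to $\psi=\tilde\phi$, with $\tilde\phi$ in that ball. The point of tangency is a critical zero.
\end{proof}

\subsection{Trapping the zero curve}
A singular zero might lie on a component that the algorithm never visits. The next lemma forces the curve through it. Let $k\in\{1,2\}$ and $m=k+1$. Write $y=(y_1,\zeta)$ with $\zeta\in\R^k$, and let $Z=\{|y_1|\le5,\ |\zeta|\le5\}$.

\begin{lem}\label{trap}
Let $0<\alpha<1/(k+j)$. There are $\ve\in(0,1)$ and $C_1$ with the following property. Let $\F$ be a family of maps $Z\to\R^k$ with $j$ free slopes and $C^2$ norms at most $\ve$. Then there is a map $N:Z\to\R^k$, equal to $\zeta$ near $\partial Z$ and with $\|N\|_{C^{1,\alpha}}\le C_1$, such that for every $\phi\in\F$ the set $X=\{N=\phi\}$ satisfies:
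\begin{itemize}
\item[(i)] $X\cap\partial Z$ consists of two points, which lie in the same component $X_0$ of $X$;
\item[(ii)] $X_0$ contains a point $y^*$ with $DN(y^*)=D\phi(y^*)$;
\item[(iii)] if $k=2$, then $X_0$ is not an arc.
\end{itemize}
\end{lem}
\begin{proof}
Take $M$ and $\psi$ from Lemma \ref{tang}. The constants below do not depend on $\ve$, $\F$ or $\phi$.

\emph{Step 1: straightening the Cantor set.} We use a self-similar homeomorphism of the type in \cite{GV}. Choose $M^m$ disjoint axis-parallel cubes of a common half-side $\tilde q$, contained in $\frac12Q$ and centered on the $y_1$-axis. Iterating this pattern assigns to each cube $S$ of generation $i$ a cube $\tilde S$ of half-side $\tilde q^{\,i}$, centered on the axis.

Since $m\ge2$, there is a smooth diffeomorphism $\Theta_0$ of $Q$ that is the identity near $\partial Q$ and, near each child $S$ of $Q$, is the dilation and translation taking $S$ to $\tilde S$. To obtain it, shrink the children, move them one at a time, and expand them. The \emph{shell} of a cube is the cube with the interiors of its children removed. Let $\Theta$ be the identity outside $Q$, and let it map the shell of each $S$ to that of $\tilde S$ by the rescaled copy of $\Theta_0$. Then $\Theta$ extends to a homeomorphism of $\R^m$ that is smooth off $\C$ and maps $\C$ into the segment $[-\frac12,\frac12]\times\{0\}$. On a shell of generation $i$,
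\begin{equation}\label{shell}
\dist(y,\C)\asymp q^i,\qquad|D^l\Theta|\le C\tilde q^{\,i}q^{-il}\quad(l=1,2).
\end{equation}

\emph{Step 2: the map $N$.} For $k=1$ put $P(y)=\zeta$. For $k=2$ regard $\zeta$ as a complex number and put
\[
P(y)=\bigl(\zeta^2-e(y_1)\bigr)\,\overline{(\zeta-3)}.
\]
Here $e$ is smooth, $0\le e\le\frac14$, $e=0$ on $[-\frac12,\frac12]$, and $e(\pm1)=\frac14$. In both cases $P$ has a positive inner product with $\zeta$ when $|\zeta|\ge4$.

Let $\Delta$ be a regularized distance to $\C$ \cite[Ch.~VI]{St}. Thus $\Delta$ is smooth off $\C$, $\Delta\asymp\dist(\cdot,\C)$, and $|D^l\Delta|\le C\Delta^{1-l}$. Define $\nu\in\R$ by $q^\nu\tilde q^{\,k}=q^{1+\alpha}$. Put $N_0=\Delta^\nu\,(P\circ\Theta)$ off $\C$ and $N_0=0$ on $\C$. Since $P$ vanishes to order $k$ on the segment, \eqref{shell} gives
\[
|D^lN_0|\le C\dist(\cdot,\C)^{1+\alpha-l}\quad\text{on }Z\setminus\C,\qquad l=0,1,2.
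\]
So $N_0\in C^{1,\alpha}$, and $DN_0=0$ on $\C$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\{|y_1|\le4,\,|\zeta|\le4\}$ and to $0$ near $\partial Z$. Set
\[
N=\psi+\chi N_0+(1-\chi)\zeta.
\]
Fix $\phi\in\F$ and its point $y^*$ from Lemma \ref{tang}. Then $N-\phi$ vanishes at $y^*$ together with its derivative. Write $\Theta(y^*)=(p,0)$ and $w=(N-\phi)\circ\Theta^{-1}$.

\emph{Step 3: zeros of $w$ on certain slices.} Let $y\in Q$ and $\Theta(y)=(p,\zeta)$ with $\zeta\ne0$. Then $y$ lies in the shell of a cube $S$, of generation $i$ say. The cube $\tilde S$ is centered on the axis, so it contains $(p,0)$. Hence $y^*\in S$ and $|y-y^*|\le Cq^i$. The point $(p,0)$ is interior to a child of $\tilde S$, while $(p,\zeta)$ is not. Hence $|\zeta|\ge\tilde q^{\,i+1}$, and
\[
|N_0(y)|\ge c\,q^{i\nu}\tilde q^{\,ik}\ge c'|y-y^*|^{1+\alpha}.
\]
On the other hand, tangency at $y^*$ gives $|\psi(y)-\phi(y)|\le C\ve|y-y^*|^{1+\alpha}$. So for small $\ve$, the only zero of $w$ in $Q$ with first coordinate $p$ is $(p,0)$.

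Outside $Q$ and near $\partial Q$, we have $\psi=0$ and $\Theta=\mathrm{id}$. There $w$ is a $C^1$-small perturbation of the fixed smooth map $\chi\Delta^\nu P+(1-\chi)\zeta$. For small $\ve$ we read off the following facts.
\begin{itemize}
\item[(a)] There is no zero with $|\zeta|=5$. Each slice $y_1=\pm5$ contains exactly one zero, of index $1$.
\item[(b)] If $k=1$, the slice $y_1=p$ contains no zero besides $(p,0)$. If $k=2$, it contains exactly one more, near $\zeta=3$, of index $-1$.
\item[(c)] If $k=2$, there is no zero with $|y_1|\le1$ and $|\zeta|=2$. Each disc $\{y_1=\pm1,\ |\zeta|\le2\}$ contains exactly two zeros, near $\zeta=\pm\frac12$. At these four points $D_\zeta w$ is nonsingular and the index is $1$.
\end{itemize}

\emph{Step 4: connectedness.} Apply Theorem \ref{ls} on $[-5,p]\times\{|\zeta|\le5\}$. The component of the zero on $y_1=-5$ has index sum $1$ on $y_1=p$. By (b) it contains $(p,0)$. The same holds on $[p,5]$. This proves (i) and (ii).

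For $k=2$, apply Theorem \ref{ls} on $[-1,p]\times\{|\zeta|\le2\}$ and on $[p,1]\times\{|\zeta|\le2\}$. All four indices in (c) are positive, so each of the four zeros is joined to $(p,0)$ within its cylinder. Hence some continuum $X_1\subset X_0\cap\{|y_1|\le1\}$ contains all four. Near each of them, $X\cap\{|y_1|\le1\}$ is an arc ending at that point. If $X_0$ were an arc, then $X_1$ would be a subarc with four end points. This proves (iii).
\end{proof}

\subsection{Sharpness of the exponents}
In the examples, $0$ is the only zero of $F$. We call a homotopy $\rho$ with $\rho(1,\cdot)=F$ \emph{smooth} if, near $(\lambda,x)=(1,0)$,
\begin{equation}\label{smooth}
\rho(\lambda,x)=h(\lambda,x,F(x)),\qquad h\in C^3,\quad h(1,x,v)=v,\quad b:=\partial_\lambda h(1,0,0)\ne0.
\end{equation}
The function $h$ may depend in any way on $F$ and on any number of parameters. For NH, FPH and NFPH, the vector $b$ equals $F(a)$, $a$ and $F(a)+Aa$, respectively. If $x^TF(x)>0$ for $x\ne0$ and $A$ is positive definite, then $b\ne0$ just means $a\ne0$.

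\begin{thm}\label{neg}
Let $k\in\{1,2\}$ and $n\ge k+1$. Consider one of the following exponents $\alpha>0$ and classes of homotopies:
\begin{itemize}
\item[(a)] $\alpha<1/k$, and NH with $a\ne0$;
\item[(b)] $\alpha<1/(k+1)$, and NH, FPH and NFPH with $A=\kappa I$, $\kappa>0$, and $a\ne0$;
\item[(c)] $\alpha<1/(k(k+2))$, and all smooth homotopies.
\end{itemize}
Then there is a map $F(x)=|x|^2x+E(x)$, with $E$ supported in the unit ball and of arbitrarily small $C^{1,\alpha}$ norm, such that $x^TF(x)>0$ for $x\ne0$ and the following holds. Every homotopy in the class has zeros of corank at least $k$. If $k=1$, none of them has a regular zero curve. If $k=2$, none of them has an unbranched zero curve.
\end{thm}
\begin{proof}
\emph{Step 1: the map $F$.} Put $j=0$, $j=1$ and $j=k(k+1)$ in the three cases. Take $\ve$ and $C_1$ from Lemma \ref{trap}. Fix $\eta\in(0,1/100)$ with $5\eta^2(5+C_1)<1$. We choose $\F$ among the maps $Z\to\R^k$ of $C^2$ norm at most $\ve$. In case (a) we take the constants, and in case (c) all such maps. In case (b) we take those that satisfy, for some scalar function $\theta$,
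\begin{equation}\label{pde}
D_\zeta\phi=-\theta I,\qquad\partial_{y_1}\phi=\frac{\eta\,\theta\,(\phi-\zeta)}{1+\eta y_1}.
\end{equation}
In each case $\F$ has $j$ free slopes. Let $N$ be given by Lemma \ref{trap}.

Let $t>0$ and let $u$ be a unit vector. Choose orthonormal coordinates $x=(x_1,x',x'')\in\R\times\R^k\times\R^{n-k-1}$ with first axis $u$, and write
\[
x_1=t(1+\eta y_1),\qquad x'=\eta x_1\zeta,\qquad x''=\eta x_1z.
\]
The \emph{trap} $T(t,u)$ is the set where $y=(y_1,\zeta)\in Z$ and $|z|\le1$. It lies in $\{\frac34t<|x|<\frac54t\}$. On it we replace $|x|^2x=|x|^2x_1(1,\eta\zeta,\eta z)$ by
\[
F(x)=|x|^2x_1\Bigl(1,\ \eta\bigl[\zeta+\chi_1(z)(N(y)-\zeta)\bigr],\ \eta z\Bigr).
\]
Here $\chi_1$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $|z|<1$. If $n=k+1$, the variable $z$ is absent and $\chi_1=1$. The choice of $\eta$ gives $x^TF(x)>0$.

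Make this change in the disjoint traps $T_i=T(2^{-i},u_i)$, $i\ge i_0$, where the sequence $(u_i)$ is dense in the unit sphere. By scaling, the change in $T(t,u)$ has $C^{1,\alpha}$ norm $O(t^{2-\alpha})$. So the total change $E$ is arbitrarily small in $C^{1,\alpha}$ when $i_0$ is large.

\emph{Step 2: the zero set in a trap.} Let $\rho$ belong to the class. By \eqref{smooth} and the implicit function theorem, in a neighborhood $\mathcal U$ of $(s,x)=(0,0)$ the equation $\rho=0$ is equivalent, with the same coranks, to
\[
F(x)=s\,g(s,x),\qquad g\in C^2,\quad g(0,0)=b.
\]
We take $\mathcal U$ so small that $|g-b|\le|b|/2$. Then the zeros in $\mathcal U$ satisfy $s\asymp|x|^3$.

Pass to a subsequence of traps with $u_i\to b/|b|$. In $T_i$ put $t=2^{-i}$ and $s=t^3\sigma$, and split $g=(g_1,g',g'')$ in the coordinates of the trap. As a function of $(\sigma,y,z)$, the map $g$ converges in $C^2$ on bounded sets to the constant $(|b|,0,0)$. The first and last blocks of the equation read
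\[
(1+\eta y_1)^3\bigl(1+\eta^2|\zeta|^2+\eta^2|z|^2\bigr)=\sigma g_1,\qquad z=\frac{g''}{\eta g_1}.
\]
For large $i$ they determine $(\sigma,z)$ uniquely as a function of $y\in Z$. This function is bounded in $C^2$, and $z\to0$ uniformly. On its graph the middle block becomes
\[
N(y)=\phi_i(y),\qquad\phi_i=\frac{g'}{\eta g_1}\to0\quad\text{in }C^2(Z).
\]

In cases (a) and (b), $g$ is parallel to $b-\kappa x$ for a constant $\kappa$, with $\kappa=0$ for NH. Hence
\[
\phi_i=\frac{b'/\eta-\kappa x_1\zeta}{b_1-\kappa x_1}.
\]
This is constant if $\kappa=0$, and it satisfies \eqref{pde} with $\theta=\kappa x_1/(b_1-\kappa x_1)$. So in all cases $\phi_i\in\F$ for large $i$.

The zeros in $\mathcal U$ over $T_i$ therefore form a homeomorphic copy of the set $X$ of Lemma \ref{trap}. Those over $\partial T_i$ correspond to $X\cap\partial Z$. At the zero corresponding to $y^*$, the derivative of $F-sg$ vanishes on the $(k+1)$-dimensional tangent space of the graph. So this zero has corank at least $k$.

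\emph{Step 3: the curve enters the trap.} Suppose that $\gamma$ is an unbranched zero curve. It converges to $(\lambda,x)=(1,0)$, so a tail of it lies in $\mathcal U$. For large $i$ this tail has a point with $|x|=2^{-i}$. If that point were outside $T_i$, we would have $F(x)=|x|^2x$ and so $x/|x|=g/|g|$. This direction differs from $u_i$ by $o(1)$, which puts $x$ in $T_i$ after all.

So the tail enters $T_i$ and later leaves it, and it contains a zero over $\partial T_i$. Being a component of the zero set, $\gamma$ contains the whole copy of $X_0$. Thus $\gamma$ has a point of positive corank and is not regular. If $k=2$, it contains a nondegenerate continuum that is not an arc, which is impossible in a half-line.
\end{proof}

\begin{rem}
These maps satisfy Assumption 1 and are pseudo-monotone at their solution in the sense of \cite{JK}. A given positive definite $A$ is admissible once $E$ is small enough. Replacing $F$ by $A^{1/2}F(A^{1/2}x)$ transfers (b) to any fixed symmetric positive definite $A$.

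For $k=1$ and $1/3<\alpha<1/2$, the map in (b) separates the three methods. NH and FPH have no regular zero curve from any $a\ne0$. By Theorem \ref{pos}, NFPH has one for almost every admissible symmetric $A$ and almost every $a$.
\end{rem}

\begin{cor}
The exponents $1/3$ (for $n\ge2$) and $1/8$ (for $n\ge3$) in Theorem \ref{ncpthm}(ii) are sharp. Below them, there is an $f$ satisfying the other hypotheses for which the conclusion fails for every admissible $A$ and all but at most one $a$.
\end{cor}
\begin{proof}
Take $F$ from Theorem \ref{neg}(c), let $x^*=(2,\dots,2)^T$, and put $f(x)=F(x-x^*)$. We have $(x-x')^T(|x|^2x-|x'|^2x')\ge|x-x'|^4/4$, and $E$ is bounded. So $f$ is generalized monotone. Also $f(2x^*)>0$.

Every solution of \eqref{ncp} satisfies $(x-x^*)^Tf(x)\le0$. Hence $x^*$ is the only solution, and any zero curve must converge to it. Multiplied by $s$, the system \eqref{red} has the form \eqref{smooth} near $x^*$, with $b=c-Ax^*$. This vector vanishes for at most one $a$. Steps 2 and 3 above now apply.
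\end{proof}

\section{Conclusion}
Probability-one homotopy algorithms need less smoothness than Sard's theorem suggests, and the amount depends on the homotopy. The exponent needed for a regular zero curve falls from $1$ for NH to $1/2$ for FPH and to $1/3$ for NFPH with a random matrix. The exponent needed for an unbranched curve falls from $1/2$ to $1/3$ and to $1/8$. No smooth homotopy improves on the last values.

We have not decided the two borderline cases $\alpha=1/3$ and $\alpha=1/8$ for a random matrix, nor the exact branching exponent for symmetric matrices, which lies in $[1/8,1/7]$. The negative results concern the exact zero set of homotopies of the form \eqref{smooth}. They do not apply to methods that replace $F$ by a mollification.

\end{document}
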